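\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\CCE}{\mathrm{CCE}}
\newcommand{\dest}{\mathrm{dest}}
\newcommand{\supp}{\operatorname{supp}}

\title{Which Hypothesis Classes Guarantee an Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games in which every player picks a hypothesis from an infinite class $\F$, and the choices of the others determine the instance on which it is scored. Online learnability of $\F$ is known to suffice for approximate correlated equilibria, and exact conditions for existence are known for two-player zero-sum games. We give exact conditions on $\F$ for general-sum games with any number of players. For correlated and coarse correlated equilibria, the best accuracy that $\F$ guarantees equals its \emph{ladder margin}. Nash equilibria of every accuracy are guaranteed if and only if a second quantity, the \emph{record margin}, is zero. When $\F$ is binary or online learnable, the record margin is exactly the best guaranteed accuracy. Learnability is therefore neither necessary nor sufficient for Nash equilibria. Some classes of infinite VC dimension guarantee them, while for every $\eps<1$ there is a game of Littlestone dimension one with no $\eps$-Nash equilibrium.
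\end{abstract}

\section{Introduction}

Many learning systems consist of several models that are trained against one another. Each model is a player whose actions are the members of a hypothesis class. These classes are usually infinite, so the theorem of \citet{nash} does not apply. Before asking whether training finds an equilibrium, one has to know that there is one.

Let $\F$ be a nonempty class of functions from a set $\X$ to $[0,1]$. A \emph{game over $\F$} has $n\ge2$ players, nonempty action sets $A_1,\dots,A_n$, and utilities of the form
\begin{align}\label{eq:game}
u_i(a_i,a_{-i})=f_{i,a_i}\big(\xi_i(a_{-i})\big),\qquad f_{i,a_i}\in\F,\quad \xi_i(a_{-i})\in\X .
\end{align}
A player's own action selects her hypothesis, and the other actions select her instance in an arbitrary way.

The main tool for such games has been online learning. If $\F$ is online learnable, then no-regret play gives approximate coarse correlated equilibria \citep{dg,assos}, and also approximate correlated equilibria \citep{ddfg}. These results give a sufficient condition, and they do not cover Nash equilibria of general-sum games. For two-player zero-sum games with binary payoffs an exact criterion is known \citep{hlm,holzman}. We ask for its general-sum counterparts: \textbf{1) Which classes guarantee approximate correlated equilibria? 2) Which classes guarantee approximate Nash equilibria?}

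We answer both questions for every class, and we measure the error that remains when the guarantee fails. The first answer is given by infinite threshold patterns, called ladders. Their margin $\lambda(\F)$ is exactly the best accuracy that can be guaranteed, for correlated and coarse correlated equilibria alike. The second answer is given by a weaker pattern, in which each hypothesis beats all earlier ones on some instance. Its margin $\rho(\F)$ determines the best Nash accuracy within a factor of two, and exactly when $\F$ is binary or online learnable.

The upper bound $\rho(\F)$ comes from restricting each player to finitely many actions. Our main construction shows that, in the worst case over a learnable class, nothing improves on this. It is a game in which each player only has to guess a function of the other actions. In every mixed profile, some player faces an almost deterministic target and almost never names it.

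Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} evaluates them on several classes. The proofs are in Section~\ref{sec:analysis} and the appendix.

\section{Background \& Related Work}\label{sec:background}

\subsection{Equilibria}
We write $\N=\{0,1,2,\dots\}$, and $\Delta(S)$ for the finitely supported distributions on $S$. Functions extend to distributions by expectation, as in $f(\mu)=\E_{x\sim\mu}f(x)$. All utilities lie in $[0,1]$. The \emph{regret} and the \emph{swap regret} of player $i$ under $\D\in\Delta(A_1\times\dots\times A_n)$ are
\[
\sup_{b\in A_i}\E_{a\sim\D}\big[u_i(b,a_{-i})-u_i(a)\big],\qquad
\sup_{\phi:A_i\to A_i}\E_{a\sim\D}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big].
\]

\begin{definition}
The distribution $\D$ is an $\eps$-coarse correlated equilibrium ($\eps$-CCE) if every regret is at most $\eps$. It is an $\eps$-correlated equilibrium ($\eps$-CE) if every swap regret is at most $\eps$. It is an $\eps$-Nash equilibrium ($\eps$-NE) if it is an $\eps$-CCE and a product distribution. We set
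\[
\NE(\F)=\inf\{\eps>0:\ \text{every game over $\F$ has an $\eps$-NE}\},
\]
and define $\CE(\F)$ and $\CCE(\F)$ in the same way.
\end{definition}

The two regrets coincide for product distributions, so $\CCE(\F)\le\CE(\F)\le\NE(\F)$. Allowing countable supports changes none of these numbers, because such distributions can be truncated with arbitrarily small error.

\subsection{Online Learning}
\textbf{Finite action sets:} On a finite set $B$, the Hedge algorithm chooses $p_t\in\Delta(B)$ as a deterministic function of the earlier reward vectors. For every sequence of $T$ reward vectors in $[0,1]^B$, its average reward is at least that of the best action minus $O(\sqrt{\log|B|/T})$ \citep{fs}. In particular, the $t$-th reward vector may depend on $p_t$.

\medskip\noindent\textbf{Infinite classes:} We call $\F$ \emph{online learnable} if its sequential fat-shattering dimension is finite at every scale \citep{rst}. For binary classes this means finite Littlestone dimension \citep{littlestone}. \citet{ddfg} and \citet{pr} reduce swap regret to regret by averaging learners that run at different time scales. We use their construction in Section~\ref{sec:proof-upper}.

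\subsection{Infinite Games}
\textbf{Existence:} Approximating an infinite game by a finite one goes back to \citet{wald}. Extending \citet{hlm}, \citet{holzman} proved that a binary zero-sum game and all its subgames satisfy the minimax theorem exactly when no subgame is ``guess the larger number''. \citet[footnote 5]{dg} phrase this criterion in terms of Nash equilibria of binary games. Proposition~\ref{prop:three} shows that it does not extend to general-sum games with three players. For real-valued zero-sum games, minimax theorems under double-limit conditions are classical \citep{young}. They are closely tied to the following lemma.

\begin{lemma}[\citealp{ptak}]\label{lem:ptak}
Let $\cP$ be a family of finite subsets of a countably infinite set $I$, closed under taking subsets, and let $\delta>0$. Suppose that for every $w\in\Delta(I)$ some $E\in\cP$ has $w(E)\ge\delta$. Then there is an infinite $J\subseteq I$ all of whose finite subsets belong to $\cP$.
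\end{lemma}

\noindent\textbf{Non-existence:} \citet{levy} deduced from a Bayesian game of \citet{st} that games with separately continuous payoffs may have no $\eps$-NE for small $\eps$. \citet{ls} showed that every noncompact closed convex subset of a Banach space has a Lipschitz self-map without approximate fixed points. Lemma~\ref{lem:moves} below is an explicit relative of their result. Its forward and backward moves resemble the path embeddings of \citet{hpv} and \citet{rubinstein}. These constructions give some positive error. For exact constants we need an error close to one, using only point functions.

\section{Guaranteeing an Equilibrium over a Class}\label{sec:main}

\textbf{Why Two Margins?} Suppose that each player names a number and wins if it exceeds all the other numbers. Against any finitely supported distribution of play, one fixed large number always wins. So correlation does not help. Now suppose that a player wins only by naming \emph{exactly} one more than the largest other number. There is still always a new action that beats all the old ones, but it is useless once the opponents spread their play. Our two margins measure these two patterns.

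\subsection{Ladders and Records}

\begin{definition}\label{def:margins}
Let $\gamma>0$. An infinite sequence $(f_k,x_k)_{k\in\N}$ in $\F\times\X$ is a \emph{record sequence} with margin $\gamma$ if
\[
f_k(x_k)\ge f_j(x_k)+\gamma\qquad\text{for all } j<k .
\]
It is a \emph{ladder} with margin $\gamma$ if
\[
f_l(x_k)\ge f_j(x_k)+\gamma\qquad\text{for all } j<k\le l .
\]
The record margin $\rho(\F)$ and the ladder margin $\lambda(\F)$ are the suprema of the respective margins. Each is $0$ if no such sequence exists.
\end{definition}

Every ladder is a record sequence, so $\lambda(\F)\le\rho(\F)$. Record sequences are a one-sided, infinite variant of the eluder sequences of \citet{rv}.

\begin{theorem}\label{thm:main}
For every class $\F$,
\begin{align*}
\CCE(\F)=\CE(\F)&=\lambda(\F),\\
\max\{\lambda(\F),\,\rho(\F)-\lambda(\F)\}\le\NE(\F)&\le\rho(\F).
\end{align*}
In particular $\rho(\F)/2\le\NE(\F)\le\rho(\F)$, so $\NE(\F)=0$ if and only if $\F$ has no record sequence. If $\F$ is binary or online learnable, then $\NE(\F)=\rho(\F)$.
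\end{theorem}

For binary classes this is a zero--one law. Either every game over $\F$ has an $\eps$-NE for every $\eps>0$, or no accuracy $\eps<1$ can be guaranteed. The next two subsections present the two main ingredients of the proof.

\subsection{Games with One Unrestricted Player}
The upper bounds need no assumption on one of the players. For an arbitrary game, let $\F_i=\{u_i(b,\cdot):b\in A_i\}$, a class of functions on $A_{-i}=\prod_{j\ne i}A_j$.

\begin{theorem}\label{thm:upper}
Consider any $n$-player game and any $\eps>0$.
\begin{enumerate}
\item[(a)] If $\rho(\F_i)<\eps$ for all $i<n$, then the game has an $\eps$-NE.
\item[(b)] If $\lambda(\F_i)<\eps$ for all $i<n$, then the game has an $\eps$-CE.
\end{enumerate}
\end{theorem}

Part (b) strengthens the existence theorem of \citet{ddfg}. It applies to classes that are not online learnable, it exempts one player, and its accuracy is optimal.

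\subsection{Guessing Games}
In a \emph{guessing game}, player $i$ has a target $T_i(a_{-i})$ in a countable set. She receives $1$ if $a_i=T_i(a_{-i})$, and $0$ otherwise. These are games over the point functions, a class of Littlestone dimension one.

\begin{theorem}\label{thm:guess}
For every $\delta\in(0,1/2]$ there is a guessing game with $\delta^{-O(1)}$ players and action sets $\N$ that has the following property. For every product distribution $p_1\times\dots\times p_n$ there are a player $i$ and an action $k$ with
\[
\Pr[T_i(a_{-i})=k]\ge1-\delta\qquad\text{and}\qquad p_i(k)\le\delta .
\]
In particular, some player has regret at least $1-3\delta$.
\end{theorem}

The targets are built from three kinds of \emph{moves}. Let $y$ be a finitely supported measure on $\N$ of total mass at most one. Its spread around a position $r\in\N$ is
\[
s_r(y)=36-\sum_k y(k)\max\{36-(r-k)^2,0\}.
\]
If $y$ is a distribution, then $s_r(y)=\E_{k\sim y}\min\{(r-k)^2,36\}$. Each move has a cost and a destination:
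\begin{center}
\begin{tabular}{l|c|c}
Move $\sigma$ & Cost $c_\sigma(y)$ & $\dest(\sigma)$\\ \hline
forward from $r$ & $2s_r(y)$ & $r+1$\\
backward from $r$ & $s_r(y)+4$ & $\max\{r-1,0\}$\\
reset & $10$ & $0$
\end{tabular}
\end{center}
Thus the cheapest move goes forward when $y$ is tightly concentrated, goes backward when it is less so, and otherwise resets. Define the \emph{excess} $e_\sigma(y)=c_\sigma(y)-\inf_{\sigma'}c_{\sigma'}(y)$ and the set $B_\tau(y)=\{\sigma:e_\sigma(y)\le\tau\}$. Fix an enumeration of the moves.

We identify the action set with $\N^m$. For a measure $\nu$ on $\N^m$ and a string $v$ of length at most $m$, let $\nu(v)$ be the mass of the strings that begin with $v$. Each player's target is the output of Algorithm~\ref{alg:target} on the empirical measure of the other actions. Players differ only in the threshold $\tau$. The parameters $m$ and $\eta$ are set in Section~\ref{sec:proof-guess}.

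\begin{algorithm}[t]
\caption{$\textsc{Target}(\nu,\tau)$}\label{alg:target}
\begin{algorithmic}
\STATE \textbf{Input}: a finitely supported measure $\nu$ on $\N^m$, a threshold $\tau\in(0,1/4]$
\STATE $v\gets$ the empty string
\FOR{$t=1,\dots,m$}
\STATE Define $y^\nu_v(k)=\nu(vk)/\max\{\nu(v),\eta\}$ for $k\in\N$
\STATE Let $\sigma$ be the first move in $B_\tau(y^\nu_v)$, and append $\dest(\sigma)$ to $v$
\ENDFOR
\STATE \textbf{Output}: $v$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof sketch]
Every distribution $y$ puts constant mass outside the destinations of its own nearly cheapest moves. Algorithm~\ref{alg:target} applies this fact to $m$ successive conditional distributions. Its possible outputs therefore have small mass under the average strategy of the players. With many players, the empirical measure is close to this average. For at least half of the thresholds, the output is then almost deterministic. The full proof is in Section~\ref{sec:proof-guess}.
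\end{proof}

\noindent\textbf{Remark:} Many players are needed to push the error towards one, since approximate best responses achieve any error above $1-1/n$ in an $n$-player game \citep{bgr}. To decide whether a binary class guarantees \emph{every} accuracy, three players are enough and two are not.

\begin{proposition}\label{prop:three}
If $\F$ is binary and $\rho(\F)>0$, then some three-player game over $\F$ has no $10^{-26}$-NE. In contrast, every two-player game over the point functions has an $\eps$-NE for every $\eps>0$.
\end{proposition}

\section{Examples}\label{sec:examples}

\begin{center}
\begin{tabular}{l|c|c|c}
Class & Online learnable & $\CE(\F)$ & $\NE(\F)$\\ \hline
Point functions on $\N$ & yes & $0$ & $1$\\
Linear functions on the Hilbert ball & yes & $0$ & $1/2$\\
Complements of algebraic hypersurfaces & no & $0$ & $0$\\
Thresholds $\mathbf 1[x\le k]$ on $\N$ & no & $1$ & $1$
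\end{tabular}
\end{center}

In the first and last rows, take $x_k=k$. This gives a record sequence and a ladder respectively, both with margin $1$.

The second class consists of the functions $x\mapsto(1+\langle w,x\rangle)/2$, with $w$ and $x$ in the unit ball of $\ell_2$. Orthonormal vectors give $\rho\ge1/2$. Conversely, take a record sequence with margin $\gamma$, and pass to a subsequence with $w_k\to w$ weakly. Each $w_k$ is at distance at least $2\gamma$ from the convex hull of its predecessors, and these hulls come arbitrarily close to $w$. Since $\limsup\|w_k-w\|^2\le1-\|w\|^2$, we get $\gamma\le1/2$.

The third class consists of the functions $\mathbf 1[P(x)\ne0]$, where $P$ is a real polynomial of any degree in a fixed number of variables. Its VC dimension is infinite. A record sequence would give an infinite strictly increasing chain of ideals $(P_0,\dots,P_k)$, contrary to Hilbert's basis theorem.

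\section{Analysis}\label{sec:analysis}
We first derive Theorem~\ref{thm:main} from Theorems~\ref{thm:upper} and~\ref{thm:guess}, and then prove those theorems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\lambda=\lambda(\F)$ and $\rho=\rho(\F)$.

\medskip\noindent\textbf{Upper bounds:} By Eq.~\eqref{eq:game}, every game over $\F$ has $\lambda(\F_i)\le\lambda$ and $\rho(\F_i)\le\rho$. Theorem~\ref{thm:upper} gives $\CE(\F)\le\lambda$ and $\NE(\F)\le\rho$.

\medskip\noindent\textbf{Lower bound from a ladder:} Given a ladder with margin $\gamma$, let $A_i=\N$ and
\[
u_i(a)=f_{a_i}\big(x_{1+\max_{j\ne i}a_j}\big).
\]
Take any $\D$, and let $l$ exceed every number that occurs in its support. In each profile of the support, a player who is not the unique largest gains at least $\gamma$ by switching to $l$. There is at most one other player, and she loses at most $1$. Hence some player has regret at least
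\begin{align}\label{eq:ladder}
\big((n-1)\gamma-1\big)/n .
\end{align}
Letting $n\to\infty$ gives $\CCE(\F)\ge\lambda$. This proves the first line of the theorem, and also $\NE(\F)\ge\lambda$.

\medskip\noindent\textbf{Lower bound from a record sequence:} Take a record sequence with margin $\gamma$, and fix $\delta\in(0,1/2]$. By the pigeonhole principle and the infinite Ramsey theorem, we may pass to a subsequence for which there are numbers $\alpha,\beta,\omega$ such that, for all $j<k$,
\begin{align}\label{eq:ramsey}
|f_j(x_k)-\alpha|\le\delta,\qquad |f_j(x_j)-\beta|\le\delta,\qquad |f_k(x_j)-\omega|\le\delta .
\end{align}
The record inequality gives $\beta-\alpha\ge\gamma-2\delta$. The pairs $(f_{2k+1},x_{2k})$ satisfy the ladder inequality with margin $\omega-\alpha-2\delta$, so $\omega-\alpha\le\lambda+2\delta$. Therefore, for all $j\ne k$,
\[
f_k(x_k)-f_j(x_k)\ge\beta-\max\{\alpha,\omega\}-2\delta\ge\gamma-\lambda-6\delta .
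\]
Take the targets of Theorem~\ref{thm:guess}, and set $u_i(a)=f_{a_i}(x_{T_i(a_{-i})})$. Given a product distribution, choose $i$ and $k$ as in that theorem. With probability at least $1-2\delta$ we have $T_i=k\ne a_i$, and then switching to $k$ gains at least $\gamma-\lambda-6\delta$. Otherwise it loses at most $1$. So the regret of player $i$ is at least $\gamma-\lambda-10\delta$. Hence $\NE(\F)\ge\rho-\lambda$.

\medskip\noindent\textbf{Cases of equality:} If $\F$ is binary, then $\lambda,\rho\in\{0,1\}$ and the two bounds agree. They also agree if $\lambda=0$, so it remains to show that a class with a ladder is not online learnable. Apply Eq.~\eqref{eq:ramsey} to a ladder with margin $\gamma$, taking $\delta=\gamma/8$. Then $f_j(x_k)\le\alpha+\gamma/8$ for $j<k$, and $f_j(x_k)\ge\alpha+5\gamma/8$ for $j\ge k$. Binary search over the index $j$ now gives shattered trees of every depth at a fixed scale.
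\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}
A player faces mixtures of instances. The next lemma, proved in Appendix~\ref{app:mix}, shows that mixtures do not increase either margin. Its ladder case is a one-sided form of the quantitative Krein theorem of \citet{fhmz}.

\begin{lemma}\label{lem:mix}
The values $\rho(\F)$ and $\lambda(\F)$ do not change if Definition~\ref{def:margins} allows distributions $\mu_k\in\Delta(\X)$ in place of the points $x_k$.
\end{lemma}

\begin{proof}[Proof of part (a)]
Each player $i<n$ has a nonempty finite set $B_i\subseteq A_i$ such that
\[
\sup_{b\in A_i}u_i(b,\mu)\le\max_{b\in B_i}u_i(b,\mu)+\eps\qquad\text{for all }\mu\in\Delta(A_{-i}).
\]
Otherwise we could keep adding a violating action, and obtain a record sequence of mixtures with margin $\eps$, contrary to Lemma~\ref{lem:mix}. Restricted to $B_1\times\dots\times B_{n-1}$, the functions $u_n(b,\cdot)$ lie in a finite-dimensional cube. Let $B_n\subseteq A_n$ index a finite $\eps$-net of them in the supremum norm. A Nash equilibrium of the finite game on $B_1\times\dots\times B_n$ is an $\eps$-NE of the whole game.
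\end{proof}

For part (b) we need a substitute for a no-regret algorithm. Let $\mathcal M=\prod_{i<n}\Delta(A_i)$.

\begin{lemma}\label{lem:response}
Let $\gamma>\max_{i<n}\lambda(\F_i)$. For any maps $\psi_i:\mathcal M\to\Delta(A_{-i})$ there is $P\in\Delta(\mathcal M)$ such that
\[
r_P(i,b):=\E_{p\sim P}\big[u_i(b,\psi_i(p))-u_i(p_i,\psi_i(p))\big]\le\gamma
\qquad\text{for all } i<n,\ b\in A_i .
\]
\end{lemma}

\begin{proof}[Proof of part (b)]
We follow the tree construction of \citet{ddfg} and \citet{pr}, with Lemma~\ref{lem:response} in place of their learners. Choose $\gamma>\max_{i<n}\lambda(\F_i)$ and an integer $H$ with $\gamma+1/H\le\eps$.

For $h=(p^1,\dots,p^H)\in\mathcal M^H$, let $\D_h$ be the following product distribution. Each player $i<n$ plays $\frac1H\sum_t p^t_i$, and player $n$ plays an action within $1/H$ of a best response to them. For shorter sequences $h$, proceed by backward induction. Let $\psi_i(p)$ be the marginal of $\D_{hp}$ on $A_{-i}$, take $P_h$ from Lemma~\ref{lem:response}, and set $\D_h=\E_{p\sim P_h}\D_{hp}$. We show that $\D_\emptyset$ is an $\eps$-CE.

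To sample from $\D_\emptyset$, draw $p^t\sim P_{p^1\dots p^{t-1}}$ for $t=1,\dots,H$, and then $a\sim\D_{p^1\dots p^H}$. Given the path, player $n$ gains at most $1/H$ from any swap.

Fix $i<n$. Let $\mu^t$ be the marginal of $\D_{p^1\dots p^t}$ on $A_{-i}$, and let $V_t=\E\sup_b u_i(b,\mu^t)\in[0,1]$. Given the whole path, $a_i$ and $a_{-i}$ are independent. Also $\E[\mu^H\mid p^1,\dots,p^t]=\mu^t$. Writing $\phi(p^t_i)$ for the image of $p^t_i$ under $\phi$, we get
\[
\E\,u_i(\phi(a_i),a_{-i})=\frac1H\sum_{t=1}^H\E\,u_i(\phi(p^t_i),\mu^H)=\frac1H\sum_{t=1}^H\E\,u_i(\phi(p^t_i),\mu^t).
\]
For every $\phi$, the $t$-th term is at most $V_t$. For the identity map it is at least $V_{t-1}-\gamma$, by Lemma~\ref{lem:response}. So the swap regret is at most $\gamma+(V_H-V_0)/H\le\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:response}}
\begin{proof}
Call a pair $d=(i,b)$ a deviation, and suppose that every $P$ has a deviation with $r_P(d)>\gamma$. Fix $\delta>0$ with $\gamma-2\delta>\max_{i<n}\lambda(\F_i)$.

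For every finite set $S$ of deviations, some $P$ has $r_P\le\delta$ on $S$. To see this, let each player $i<n$ run Hedge on a nonempty finite set that contains her deviations in $S$. When the current profile of mixed strategies is $p$, give her the rewards $u_i(\cdot,\psi_i(p))$. Let $P$ be the empirical distribution of the profiles after sufficiently many rounds.

We now choose finite sets $\emptyset=S_0\subseteq S_1\subseteq\cdots$ and distributions $P_0,P_1,\dots$ such that:
\begin{itemize}
\item $r_{P_k}\le\delta$ on $S_k$;
\item every convex combination $P$ of $P_0,\dots,P_k$ has some $d\in S_{k+1}$ with $r_P(d)>\gamma$.
\end{itemize}
A finite $S_{k+1}$ exists because the conditions $r_P(d)>\gamma$ define an open cover of the compact simplex of weights.

Let $\cP$ consist of the finite sets $E\subseteq\N$ that have a \emph{witness}, meaning a deviation $d\in\bigcup_t S_t$ with $r_{P_k}(d)\ge\gamma-\delta$ for all $k\in E$. Given $w\in\Delta(\N)$, some $d\in\bigcup_tS_t$ satisfies $\sum_kw(k)r_{P_k}(d)>\gamma$. Since $r_{P_k}\le1$, the set of $k\in\supp w$ with $r_{P_k}(d)\ge\gamma-\delta$ has weight at least $\delta$. Lemma~\ref{lem:ptak} therefore gives an infinite $J$ all of whose finite subsets have witnesses.

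Choose $k_0,d_0,k_1,d_1,\dots$ in turn. Take $k_l\in J$ so large that $d_0,\dots,d_{l-1}\in S_{k_l}$, and let $d_l$ be a witness for $\{k_0,\dots,k_l\}$. Then
\[
r_{P_{k_t}}(d_l)-r_{P_{k_t}}(d_j)\ge\gamma-2\delta\qquad\text{for all } j<t\le l .
\]
Pass to a subsequence on which all the deviations $d_l=(i,b_l)$ belong to one player. With $\mu_t=\E_{p\sim P_{k_t}}\psi_i(p)$, the left side equals $u_i(b_l,\mu_t)-u_i(b_j,\mu_t)$. This is a ladder of mixtures with margin greater than $\lambda(\F_i)$, contrary to Lemma~\ref{lem:mix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guess}}\label{sec:proof-guess}
We use three properties of the moves.

\begin{lemma}\label{lem:moves}
Let $y,y'$ be finitely supported measures on $\N$ of mass at most one.
\begin{enumerate}
\item[(i)] $B_0(y)$ is nonempty, and $|B_{1/2}(y)|\le13$.
\item[(ii)] $|e_\sigma(y)-e_\sigma(y')|\le1200\,\|y-y'\|_\infty$ for every move $\sigma$.
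\item[(iii)] If $y$ is a distribution, then $y\big(\dest(B_{1/4}(y))\big)\le1-1/576$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:guess}]
Set
\[
m=\lceil576\ln(4/\delta)\rceil,\quad N=13^m,\quad \eta=\frac{\delta}{4N},\quad Q=26N,\quad \zeta=\frac{\eta}{21600\,Q}.
\]
Let $n$ be the least multiple of $Q$ that is at least $4m/(\delta\zeta^2)$, so that $n=\delta^{-O(1)}$. Give each of the thresholds $q/(4Q)$, $q=1,\dots,Q$, to $n/Q$ players, and write $\tau_i$ for the threshold of player $i$. Varying a threshold to stabilize an output is a device of \citet{ilps}. Let $\hat\mu_i$ put mass $1/n$ on each $a_j$ with $j\ne i$, and define
\[
T_i(a_{-i})=\textsc{Target}(\hat\mu_i,\tau_i).
\]

Fix a product distribution and let $\mu=\frac1n\sum_jp_j$. Build a tree of strings, rooted at the empty string. The children of a node $v$ of length less than $m$ are the strings $vk$ with $k\in\dest(B_{1/4}(y^\mu_v))$. By Lemma~\ref{lem:moves}(i) there are at most $N$ internal nodes. Let $\Lambda\subseteq\N^m$ be the set of leaves, and put $v_i=\textsc{Target}(\mu,\tau_i)\in\Lambda$.

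\medskip\noindent\textbf{The leaves have little mass:} Call an internal node $v$ heavy if $\mu(v)\ge\eta$. Then $y^\mu_v$ is a distribution, so by Lemma~\ref{lem:moves}(iii) the children of $v$ have total mass at most $(1-1/576)\mu(v)$. The leaves whose proper ancestors are all heavy thus have total mass at most $(1-1/576)^m\le\delta/4$. Every other leaf lies below an internal node of mass less than $\eta$, so these leaves have total mass at most $N\eta=\delta/4$. Hence $\mu(\Lambda)\le\delta/2$.

\medskip\noindent\textbf{Half of the players are stable:} Consider the numbers $e_\sigma(y^\mu_v)$ with $v$ internal and $\sigma\in B_{1/2}(y^\mu_v)$. There are at most $13N=Q/2$ of them. Call player $i$ stable if all of them are at distance more than $1/(9Q)$ from $\tau_i$. The thresholds are $1/(4Q)$ apart, so each number rules out at most one threshold. Thus at least $n/2$ players are stable.

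Suppose that $|\nu(v)-\mu(v)|\le\zeta$ for all strings $v$ of length at most $m$. In the definition of $y^\nu_v$, the numerators and the denominator differ from those for $\mu$ by at most $\zeta$. The denominator is at least $\eta$, and the ratios are at most $1$. So $\|y^\nu_v-y^\mu_v\|_\infty\le2\zeta/\eta$, and by Lemma~\ref{lem:moves}(ii) every excess changes by at most $1/(9Q)$. A move outside $B_{1/2}(y^\mu_v)$ keeps an excess above $1/4$. For a stable player it follows that $B_{\tau_i}(y^\nu_v)=B_{\tau_i}(y^\mu_v)$ at every internal node. By induction on the steps of Algorithm~\ref{alg:target}, $\textsc{Target}(\nu,\tau_i)=v_i$.

\medskip\noindent\textbf{The empirical measure is accurate:} Let $\hat\mu$ be the empirical distribution of all $n$ actions. By independence, $\E(\hat\mu(v)-\mu(v))^2\le\mu(v)/n$. The sum over all strings of lengths $1,\dots,m$ is at most $m/n$. By Markov's inequality, with probability at least $1-4m/(n\zeta^2)\ge1-\delta$, every string satisfies $|\hat\mu(v)-\mu(v)|\le\zeta/2$. Also $|\hat\mu_i(v)-\hat\mu(v)|\le1/n\le\zeta/2$. Therefore $\Pr[T_i=v_i]\ge1-\delta$ for every stable player.

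\medskip
Finally, $\sum_{i\text{ stable}}p_i(v_i)\le n\mu(\Lambda)\le n\delta/2$, so some stable player has $p_i(v_i)\le\delta$. She earns at most $2\delta$, and would earn at least $1-\delta$ by playing $v_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moves}}
\begin{proof}
\textbf{(i)} A forward or backward move from $r$ of cost at most $10.5$ has $s_r\le6.5$. For any positions $r,r'$ and any $k$,
\[
\min\{(r-k)^2,36\}+\min\{(r'-k)^2,36\}\ge\min\{(r-r')^2/2,\,36\}.
\]
Missing mass contributes $36$ per unit to each spread, so the same lower bound holds for $s_r+s_{r'}$. Hence two positions of spread at most $6.5$ satisfy $|r-r'|\le5$. Together with the reset, at most $13$ moves cost $10.5$ or less. The infimum of the costs is at most $10$, so it is attained, and $|B_{1/2}(y)|\le13$.

\medskip\noindent\textbf{(ii)} We have $\sum_{d\in\mathbb Z}\max\{36-d^2,0\}=286$. So costs are $572$-Lipschitz and excesses are $1144$-Lipschitz in the supremum norm.

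\medskip\noindent\textbf{(iii)} We first show that no distribution $y$ is supported on $\dest(B)$, where $B=B_{1/2}(y)$. Suppose otherwise, and let $s^*=\inf_rs_r$. Comparing moves of the same kind, we see that
\begin{align}\label{eq:near}
s_r\le s^*+1/2\qquad\text{whenever $B$ contains a move from $r$.}
\end{align}

\emph{Case 1: $B$ has no forward move.} If $\dest(B)=\{0\}$, then $y$ is the point mass at $0$. The forward move from $0$ then costs $0$ and belongs to $B$, a contradiction. Otherwise let $r\ge2$ be the largest position of a move in $B$, so that $y$ is supported on $k\le r-1$. Replacing $r$ by $r-1$ does not increase $\min\{(r-k)^2,36\}$, and decreases it by at least $1$ when $r-k\le6$. Since $s_r\le6.5$, the points with $r-k>6$ have mass less than $1/2$. So $s_r-s_{r-1}>1/2$, contrary to Eq.~\eqref{eq:near}.

\emph{Case 2: $B$ has a forward move.} Its position has spread at most $5.25$. The backward move from that position costs at most $9.25$, so the reset is not in $B$. Let $r_0\le r_1\le r_0+5$ be the smallest and largest positions of moves in $B$. Then $y$ is supported on $[r_0-1,r_1+1]$, and so $s_r=\E(r-k)^2$ for all $r\in[r_0,r_1]$. In particular $s_r-r^2$ is affine in $r$ on this interval. If $r_1\ge r_0+2$, this gives $s_{r_0+1}\le\max\{s_{r_0},s_{r_1}\}-1$, contrary to Eq.~\eqref{eq:near}.

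Thus $r_1\le r_0+1$, and $y$ is supported on $[r_0-1,r_0+2]$. It follows that $s_{r_0}+s_{r_0+1}\le5$, and so $s^*\le2.5$. Every backward move costs at least $s^*+4\ge2s^*+1.5$, while the least cost is at most $2s^*$. So $B$ contains only forward moves, and $y$ is supported on $\{r_0+1,r_0+2\}$. But then $s_{r_0}\ge s_{r_0+1}+1$, contrary to Eq.~\eqref{eq:near}.

Now suppose that a distribution $y$ gives mass more than $1-1/576$ to $\dest(B_{1/4}(y))$, and let $y'$ be $y$ conditioned on this set. Each cost is the expectation of a function with values in $[0,72]$. Passing from $y$ to $y'$ therefore changes costs by at most $1/8$, and excesses by at most $1/4$. So $B_{1/4}(y)\subseteq B_{1/2}(y')$, and $y'$ is supported on $\dest(B_{1/2}(y'))$. We have just shown that this is impossible.
\end{proof}

\section{Conclusion}
Ladders determine whether a class guarantees correlated equilibria, and record sequences determine whether it guarantees Nash equilibria. Their margins give the exact worst-case error, with one exception. For real-valued classes with $0<\lambda(\F)<\rho(\F)$, we know $\NE(\F)$ only within a factor of two. Closing this gap remains open, as does finding the exact error for a fixed number of players.

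\appendix
\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
Let $(f_k,\mu_k)$ be a record sequence or a ladder of mixtures with margin $\gamma$, and fix $0<\delta<\gamma/2$. We use the following observation in both cases. Suppose that $g$ takes values in $[0,1]$, that $w\in\Delta(\N)$, and that $g(\mu)\ge f_j(\mu)+\gamma$ for all $j\in\supp w$. Then some $x\in\supp\mu$ has $\E_{j\sim w}[g(x)-f_j(x)]\ge\gamma$. Each difference is at most $1$, so
\begin{align}\label{eq:markov}
w\big(\{j:\ g(x)\ge f_j(x)+\gamma-\delta\}\big)\ge\delta .
\end{align}

\noindent\textbf{Record sequences:} Say that $k$ \emph{beats} a finite set $E\subseteq\N$ if some $x\in\X$ has $f_k(x)\ge f_j(x)+\gamma-\delta$ for all $j\in E$. There are countably many sets $E$. By diagonalization there is an infinite $I\subseteq\N$ such that each $E$ is beaten either by all but finitely many $k\in I$, or by only finitely many. Let $\cP$ consist of the finite subsets of $I$ of the first kind.

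Let $w\in\Delta(I)$. By Eq.~\eqref{eq:markov} with $g=f_k$ and $\mu=\mu_k$, every large $k\in I$ beats a subset of $\supp w$ of weight at least $\delta$. One such subset occurs for infinitely many $k$, and so it belongs to $\cP$. Take $J$ from Lemma~\ref{lem:ptak}, and choose $k_0<k_1<\cdots$ in $J$ so that each term beats the set of its predecessors. This gives a record sequence of points with margin $\gamma-\delta$.

\medskip\noindent\textbf{Ladders:} The set $\X_0=\bigcup_k\supp\mu_k$ is countable. After passing to a subsequence, we may assume that $f_k$ converges pointwise on $\X_0$ to a function $g$. Letting $l\to\infty$ in the ladder inequality gives $g(\mu_k)\ge f_j(\mu_k)+\gamma$ for $j<k$.

Let $\cP$ consist of the finite sets $E$ for which some $x\in\X_0$ has $g(x)\ge f_j(x)+\gamma-\delta$ for all $j\in E$. By Eq.~\eqref{eq:markov}, Lemma~\ref{lem:ptak} applies and gives an infinite set $J$. Choose $x_0,j_0,x_1,j_1,\dots$ in turn. Let $x_k$ be a point showing that $\{j_0,\dots,j_{k-1}\}\in\cP$. Then take $j_k\in J$ so large that $f_{j_k}\ge g-\delta$ on $x_0,\dots,x_k$. For $t<k\le l$ we get
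\[
f_{j_l}(x_k)\ge g(x_k)-\delta\ge f_{j_t}(x_k)+\gamma-2\delta .
\]
This is a ladder of points with margin $\gamma-2\delta$. In both cases, let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\begin{proof}
\textbf{Two players:} If $\xi_1$ or $\xi_2$ has finite range, then the corresponding class $\F_i$ is finite. Its record margin is zero, and Theorem~\ref{thm:upper}(a) applies. Otherwise each player can mix uniformly over $N$ actions that give her opponent distinct instances. Every action then earns at most $1/N$, so this is a $(1/N)$-NE.

\medskip\noindent\textbf{Three players:} By Ramsey's theorem, a binary record sequence has a subsequence on which $f_j(x_k)$ equals either $\mathbf 1[j\ge k]$ or $\mathbf 1[j=k]$. In the first case, Eq.~\eqref{eq:ladder} gives regret at least $1/3$. In the second case it suffices to construct a guessing game.

Let $M=10^8$ and $C=\{0,\dots,M-1\}$. The \emph{phase} of $c\in C$ is $0$ if $c<100$, and is $t\in\{1,2,3\}$ if $100^t\le c<100^{t+1}$. The players choose $a\in\N$, $(k,j)\in\N\times C$ and $c\in C$, respectively. Their targets are as follows.
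\begin{itemize}
\item Player 1: $0$, $\max\{k-1,0\}$, $k$ or $k+1$, when $c$ has phase $0$, $1$, $2$ or $3$ respectively.
\item Player 2: $(a,c)$, as in the imitation games of \citet{mt}.
\item Player 3: $(j+1)\bmod M$ if $|a-k|\le1$, and $0$ otherwise.
\end{itemize}

Suppose that there is a $10^{-26}$-NE. Delete the actions that are more than $10^{-13}$ from optimal, and renormalize. Each strategy changes by at most $10^{-13}$ in total variation. In the new profile, every action in a support is therefore within $\eps=10^{-12}$ of optimal.

In this profile, let $x$, $y$ and $z$ be the laws of $a$, $k$ and $c$, and let $q$ be the law of the third target. A star denotes the largest point mass. Put $\theta=\Pr[|a-k|\ge2]$.

\medskip\noindent\emph{Player 2.} We have $x^*\ge1/9$. Indeed, if $\theta\le2/3$, then $x$ gives mass at least $1/3$ to some three consecutive integers. If $\theta>2/3$, then $q(0)>2/3$, so $c=0$ surely, and hence $a=0$ surely. The action $(k,j)$ earns $x(k)z(j)$, and $z^*\ge1/M$. So every $(k,j)$ in the support satisfies
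\[
x(k)\ge x^*-M\eps\ge1/10,\qquad z(j)\ge z^*-9\eps>0 .
\]
In particular, $\supp y\subseteq\supp x$ and $|\supp y|\le10$.

\medskip\noindent\emph{Player 3.} Every $c\in\supp z$ has $q(c)\ge q^*-\eps>0$. If $c\ge1$, then player 2 must use $j=c-1$, and so $z(c-1)\ge z^*-9\eps$. Hence $\supp z=\{0,\dots,\ell\}$ for some $\ell$, and
\[
\theta\le q^*\le\frac1{\ell+1}+\eps,\qquad \ell\,(z^*-9\eps)\le1 .
\]
Moreover, $\theta=0$ implies $\ell=M-1$, because $q(0)>0$ then forces player 2 to use $j=M-1$. Let $t$ be the phase of $\ell$.

\medskip\noindent\emph{Case $t\le1$.} The first target takes at most $11$ values, so every $a\in\supp x$ is one of them. If the largest such $a$ were positive, then $a+1\in\supp y\subseteq\supp x$, which is impossible. So $a=k=0$ surely. Then $\theta=0$ and $\ell=M-1$, contrary to $t\le1$.

\medskip\noindent\emph{Case $t\ge2$.} Here $\theta\le10^{-4}+\eps$. The phases below $t-1$ have total mass at most $100^{t-1}(100^{-t}+9\eps)\le0.011$. Call $k\in\supp y$ remote if another point of $\supp y$ is at distance at least $2$ from it. That other point has $x$-mass at least $1/10$, so the remote points have total $y$-mass at most $10\theta\le0.002$. The remaining points lie in some set $\{r,r+1\}$.

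Since $k$ and $c$ are independent, the law of the first target is within $0.02$ in total variation of the law $g$ of
\[
\max\{r+t-3+Z+Z',\,0\},
\]
for some independent Bernoulli variables $Z,Z'$. So every $a\in\supp x$ has $g(a)\ge g^*-0.05$, where $g^*\ge1/3$. The support of $g$ consists of at most three consecutive integers. If there are three, with masses $g_0,g_1,g_2$, then $g_1\ge2\sqrt{g_0g_2}$. Hence $\min\{g_0,g_2\}\le g^*/2<g^*-0.05$. In every case, $\supp x$ lies in two consecutive integers.

Since $\supp y\subseteq\supp x$, we get $\theta=0$ and $\ell=M-1$. The phases below $3$ then have total mass at most $10^6(1/(M-1)+9\eps)\le0.011$. In phase $3$ the first target exceeds the least element of $\supp x$, so that action earns at most $0.011$. But some $k$ has $y(k)\ge1/2$, and the action $k+1$ earns at least $0.49$. This contradicts the $\eps$-optimality of the actions in $\supp x$.
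\end{proof}

\end{document}
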